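# Minimal Filling Architectures with Many Valleys and Prescribed Initial Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kileel, Trager and Bruna conjectured that minimal filling architectures of polynomial neural networks are unimodal. Dao and Rodriguez found finitely many counterexamples by computer, all with two inputs. We prove that the conjecture fails for every activation degree $r\ge2$, every input width $d_0\ge2$, every output width, and every sufficiently large depth $L$. The largest possible number of valleys is $L/2-O(\log L)$, and valleys can be exponentially deep. We also determine which sequences of hidden widths at least $2d_0$ can begin a minimal filling architecture. The proofs use no computer calculations.

## 1. Polynomial Neural Networks and the Failure of Unimodality

The functions computed by a neural network with power activation form a semialgebraic set. Kileel, Trager and Bruna [KTB] proposed its dimension as a measure of expressivity. This article concerns the narrowest networks for which that dimension is as large as possible.

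**Definition 1.1.** Fix an *activation degree* $r$. An *architecture* of depth $L$ is a sequence $\mathbf d=(d_0,\dots,d_L)$ of positive integers. Weight matrices $W_i$ of size $d_i\times d_{i-1}$ define the map $W_L\sigma W_{L-1}\cdots\sigma W_1x$, where $\sigma$ raises each entry to the power $r$. The Zariski closure of the set of these maps is the *neurovariety* $\mathcal V_{\mathbf d}$. We write $D(\mathbf d)$ for its dimension.

This dimension is the generic rank of the Jacobian with respect to the weights [KTB, Lemma 11]. It is therefore the same over $\mathbb R$ and $\mathbb C$, and we work over $\mathbb C$.

**Definition 1.2.** An architecture is *filling* if $\mathcal V_{\mathbf d}$ contains every $d_L$-tuple of forms of degree $r^{L-1}$. It is *irredundant* if lowering any one of $d_1,\dots,d_{L-1}$ lowers $D(\mathbf d)$. A *minimal filling architecture* (MFA) is one that is filling and irredundant.

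**Definition 1.3** ([DR])**.** A *valley* is an interval $\{i,\dots,i'\}$ of hidden layers with $d_{i-1}>d_i=\dots=d_{i'}<d_{i'+1}$. An architecture without valleys is *unimodal*.

**Conjecture 1.4** ([KTB, Conjecture 12])**.** Every MFA is unimodal.

Dao and Rodriguez [DR] disproved this by certifying that $(2,3,4,5,4,6,4,1)$ is an MFA for $r=2$. They gave further counterexamples with $d_0=2$ and $r\in\{2,3,6\}$, and proved the conjecture for $L\le3$. They also reported candidates with up to five valleys, whose minimality rests on randomized rank computations. They left the study of multiple valleys open.

A narrow layer carries few parameters, so proving that all its neurons are needed calls for an exact filling result. The sufficient widths in [KTB, Theorem 10] leave many parameters to spare. The exact dimension formulas of Usevich, Borsoi, Dérand and Clausel [UBDC] and of Massarenti and Mella [MM] cover widths bounded in terms of $r$ and $d_0$. Such widths cannot fill at large depth. We construct filling architectures with no parameter to spare.

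## 2. The Counterexamples

Fix $r\ge2$, an input width $n\ge2$ and an output width $m\ge1$.

**Theorem 2.1.** *For all sufficiently large $L$, the MFAs of depth $L$ with $d_0=n$ and $d_L=m$ have the following properties.*

1. *One of them has $L/2-O(\log L)$ valleys. At least $L/4$ of its valleys are narrower than both neighboring layers by a factor $2^{\Omega(L)}$.*
2. *Every relative order of at most $L/4$ numbers, ties allowed, occurs among consecutive hidden widths of one of them.*
3. *The number of nonunimodal ones is $2^{\Theta(L^2)}$.*

No architecture has more than $L/2$ valleys, so the first count is asymptotically sharp. Our second theorem describes how an MFA can begin.

**Theorem 2.2.** *Let $\mathbf a=(n,d_1,\dots,d_s)$, where $s\ge2$, $d_1\ge\min\{2n,\binom{n+r-1}r\}$ and $d_2,\dots,d_s\ge2n$. The following are equivalent.*

1. *Some MFA of depth greater than $s$ begins with $\mathbf a$.*
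2. *The architecture $(n,d_1,\dots,d_s,d_s)$ is irredundant.*
3. *For each output width and every sufficiently large depth, some MFA begins with $\mathbf a$.*

Both theorems come from one construction. We show in Lemma 2.4 that it is filling and in Lemma 2.6 that it is minimal.

Let $S=\mathbb C[x_1,\dots,x_n]$, $N_t=\dim S_t$ and $\delta=r^{L-1}$. A product of subspaces means the span of the products. A neuron of layer $i$ has a *preactivation* in $S_{r^{i-1}}$, whose $r$th power is its *activation*. Let $U_i$ be the span of the activations of layer $i$, with $U_0=S_1$. A subspace of $S_t$ is *very ample* if it embeds $\mathbb P^{n-1}$.

Call $\mathbf a=(n,d_1,\dots,d_s)$ *admissible* if $(\mathbf a,d_s)$ is irredundant, $d_s\ge2n$, and $U_s$ is very ample for general weights. Asymptotic notation refers to $L\to\infty$ with $r,m,\mathbf a$ fixed.

**Construction 2.3.** Let $\mathbf a$ be admissible. Fix large constants $s'>s$ and $\ell_0$. Put $\lambda=L^{n+1}$ and $R_i=r^{(n-1)(i-s')}$. Let $i_1$ be least with $R_{i_1}\ge\lambda^{80}$. Choose $j<j'$ so that, with $e=r^j$ and $N=N_e$,
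$$k:=m(\delta/r^j)^{n-1}\asymp\lambda^2\sqrt N,\qquad w:=m(\delta/r^{j'})^{n-1}\asymp\lambda^{-4}\sqrt N .$$
Put $j''=j'+\ell_0$. Then $j=2L/3+O(\log L)$, and both $i_1$ and $j'-j$ are $\Theta(\log L)$. Call $i$ a *peak* if $3i_1<i\le j-2$ and $i\equiv j\pmod2$. Extend $\mathbf a$ to $\mathbf d$ as follows.

| Layer $i$ | Width $d_i$ |
|---|---|
| $s<i\le s'$ | $d_s+i-s-1$ |
| $s'<i\le i_1$ | $\max\{d_{s'},\lceil R_i^{3/5}\rceil\}$ |
| $i_1<i\le j-3$, not a peak | $\max\{d_{i_1},\lceil R_i^{2/5}\rceil\}$ |
| peaks $i<j-2$ | $\lceil R_i^{1/2}\rceil$ |
| $j-2,\ j-1,\ j$ | $b,\ v,\ u$ |
| $j<i\le j'$ | $k$ |
| $j'<i\le j''$ | $w$ |
| $j''<i\le L-2$ | any integer in $[w+1,\,3w/2-1]$ |
| $L-1,\ L$ | $w,\ m$ |

To specify $b,v,u$, let $\chi=1$ if $(r,m)=(2,1)$ and $\chi=0$ otherwise, and define
$$P(\mathbf d)=D(d_0,\dots,d_{s+1})+\sum_{i=s+1}^{L-1}d_i(d_{i+1}-1)-\chi\binom{d_{L-1}}2 .$$
Increase $d_{j-3}$ by one if necessary to make $k-d_{j-3}$ odd. Choose $v\in[\lambda\sqrt N,3\lambda\sqrt N]$ so that $d_{j-3}+v-1$ is a power of two. Then $P$ is an affine function of $(b,u)$ with coprime coefficients $d_{j-3}+v-1$ and $k+v-1$. Choose integers $b\in[k,3k]$ and $u$ with
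$$P(\mathbf d)=mN_\delta. \tag{1}$$
Here $mN_\delta\sim kN$, and the terms of $P$ not involving $u$ total $o(kN)$. Hence $u\sim N$.

**Lemma 2.4.** *For large $L$, the architecture $\mathbf d$ is filling.*

This is proved in Section 3. For minimality we use the following bound.

**Lemma 2.5** ([KTB, Proposition 17])**.** *For every architecture and $0<i<L$,*
$$D(d_0,\dots,d_L)\le D(d_0,\dots,d_i)+D(d_i,\dots,d_L)-d_i.$$

**Lemma 2.6.** *If $\mathbf d'$ is obtained from $\mathbf d$ by lowering one hidden width by one, then $\mathbf d'$ is not filling.*

*Proof.* We have $D(x,y)=xy$. For $r=2$ and $y\le x$ we also have $D(x,y,1)=xy-\binom y2$, the dimension of the variety of quadrics of rank at most $y$. Repeated use of Lemma 2.5 gives $D(\mathbf d')\le P(\mathbf d')$.

If the lowered layer is at most $s$, the first term of $P$ drops, by irredundancy. Otherwise that term does not rise and the rest of $P$ drops. Thus $D(\mathbf d')<mN_\delta$ by (1). ∎

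*Proof of Theorem 2.1.* Let $d_1$ be least such that $(n,d_1,N_{r^2},N_{r^2})$ is filling. Then $\mathbf a=(n,d_1,N_{r^2})$ is admissible. By Lemmas 2.4 and 2.6, Construction 2.3 produces MFAs.

Each layer $i$ between two consecutive peaks is a valley, narrower than its neighbors by a factor $\Omega(R_i^{1/10})$. More than $L/4$ of these have $i\ge L/10$. Let the $L/3-O(\log L)$ free widths alternate between $w+1$ and $w+2$. Outside $O(\log L)$ layers, every second layer is then a valley. This proves the first statement.

The free widths can be chosen independently among $2^{\Omega(L)}$ values. This gives the second statement and the lower bound in the third. The upper bound holds because every MFA has $d_i\le N_{r^i}$ for $0<i<L$ [DR, Appendix C]. ∎

*Proof of Theorem 2.2.* Clearly 3 implies 1.

Suppose 2 fails. Neurovarieties are irreducible, so one of $d_1,\dots,d_s$ can be lowered without changing $\mathcal V_{(\mathbf a,d_s)}$. For any $d_{s+1}$, the variety $\mathcal V_{(\mathbf a,d_{s+1})}$ is the closure of the set of all $Wf$ with $W$ a matrix and $f\in\mathcal V_{(\mathbf a,d_s)}$. So it is unchanged too, as is the neurovariety of every continuation. Thus 1 fails.

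If 2 holds, then $\mathbf a$ is admissible by Lemma A.2. (If $d_1<2n$, the general $U_1$ is $S_r$, which is very ample.) Lemmas 2.4 and 2.6 give 3. ∎

## 3. Filling with No Spare Parameters

We begin with the *core* $\mathbf d^0$, obtained from $\mathbf d$ by giving the layers $j-1,\dots,j'$ width $w$. We then add the missing neurons and account for every new parameter. The auxiliary results are proved in the appendices, independently of Lemma 2.4.

Adding neurons with small outgoing weights is a version of Terracini's lemma. Dividing tangent spaces among coordinates, so that each coordinate sees the other summands as simple points, is the method of Abo, Ottaviani and Peterson [AOP]. Our limits that move conditions between coordinates are in the spirit of the differential Horace method [AH].

### 3.1 Frames and ledgers

For given weights, let $C_i\subseteq S^m_{\delta-r^{i-1}}$ be the span of the derivatives of the output with respect to the preactivations of layer $i$, with $C_L=\mathbb C^m$. By the chain rule, the image of the Jacobian is $T=\sum_iC_iU_{i-1}$.

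**Definition 3.1.** A *frame* is a tuple of subspaces $(T,(U_i),(C_i))$ with $C_iU_{i-1}\subseteq T$ and the following property. Along some sequence of weights, every vector in these subspaces is a limit of vectors in the corresponding spaces of the network.

By a diagonal argument, limits of vectors from a sequence of frames again lie in a frame. In any frame, $\dim T$ is at most the dimension of the neurovariety. We can enlarge $T$ to attain that dimension: perturb the weights to general ones and take a limit in a Grassmannian.

**Lemma 3.2.** *Given a frame, let $1\le i\le i'<L$, $g\in U_{i-1}$ and $c\in C_{i'+1}$. Put $\rho_l=r^{l-i}$ and $\rho=\rho_{i'+1}$. After adding one neuron to each layer $l=i,\dots,i'$, there is a frame containing the old one with*
$$g^{\rho_{l+1}}\in U_l,\qquad c\,g^{\rho-\rho_l}\in C_l\qquad(i\le l\le i').$$

*Proof.* By taking limits, we may assume that the frame comes from actual weights. Give the first new neuron preactivation $g$, and feed each new neuron only into the next, with weight one. Feed the last into layer $i'+1$ with $\varepsilon$ times the coefficients that express $c$. Divide the new vectors of $C_l$ by $\varepsilon$ and let $\varepsilon\to0$. ∎

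We call the new neurons a *chain* with *start* $g$ and *exit* $c$.

**Definition 3.3.** A *ledger* of degree $t$ for $T\subseteq S_\delta^m$ is an ordered list of multipliers $c_a\in S^m_{\delta-t}$ and subspaces $Z_a\subseteq S_t$ such that
$$\sum_ac_aS_t=S_\delta^m,\qquad c_aZ_a\subseteq T+\sum_{a'<a}c_{a'}S_t .$$
Its *deficit* is $\sum_a\operatorname{codim}Z_a$ and its *load* is $\max_a\dim Z_a$. If $c_aY\subseteq T$, we may *credit* $Y$ to $a$, which means replacing $Z_a$ by $Z_a+Y$.

If the $Z_a$ are as large as possible, the deficit equals $\operatorname{codim}T$. In particular, deficit zero implies $T=S_\delta^m$.

Fröberg, Ottaviani and Shapiro [FOS, Corollary 1] proved that the $t$th powers $q_a$ of $\kappa^{n-1}$ general linear forms satisfy
$$\sum_aq_a^{\kappa-1}S_t=S_{\kappa t}. \tag{2}$$
Suppose that to each entry $(c_B,Z_B)$ of a ledger of degree $\kappa t$ we attach $\kappa^{n-1}$ forms $q_a\in S_t$ satisfying (2). We *refine* the ledger by replacing this entry with the entries
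$$\Big(c_Bq_a^{\kappa-1},\ \big\{f\in S_t:q_a^{\kappa-1}f\in Z_B+\textstyle\sum_{a'<a}q_{a'}^{\kappa-1}S_t\big\}\Big).$$
Their codimensions add up to that of $Z_B$. So refinement preserves the deficit, and it raises the load by at most $\kappa^{n-1}N_t-N_{\kappa t}=O(\kappa^{n-1}t^{n-2})$.

### 3.2 A frame for the core

We choose general weights up to layer $j-2$, and then general starts for our chains, one after another. These choices range over an affine space. We may therefore assume finitely many Zariski open conditions, once each has been verified at some point.

Let layers $j-1,\dots,j''$ of the core consist of $w$ chains. Let $y_a$ be the activation of chain $a$ in layer $j''$. Apply Lemma C.1 with $t=r^{j''}$ and $\kappa=\delta/t$, once for each output. This gives $m\kappa^{n-1}$ vector-valued monomials $M_B(z_1,\dots,z_{t_0})$.

Take $\ell_0$ with $r^{\ell_0(n-1)}\ge2^{r+t_0+1}$. Assign $r^{\ell_0(n-1)}$ chains $a$ to each index $B=B(a)$, with $B(a)=1$ for $a\le t_0$. The polynomial
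$$G_\varepsilon=\sum_{a=1}^w\varepsilon^az_aM_{B(a)}$$
is a sum of $m\kappa^{n-1}$ monomials, each in at most $t_0+1$ linear forms. By Lemma B.1, the layers after $j''$ can compute it. Since $M_1$ involves only $z_1$, the vector $\varepsilon^{-a}\partial G_\varepsilon/\partial z_a$ tends to a nonzero multiple of $M_{B(a)}$. We pass to a limit frame and enlarge $T$ to dimension $D(\mathbf d^0)$.

By Lemma B.2(b), a bounded number of chains can carry powers of arbitrary linear forms. Hence $(y_1,\dots,y_{t_0})$ lies in the open set of Lemma C.1. For the same reason, the layer-$j'$ activations of the chains assigned to each $B$ satisfy (2), with $r^{\ell_0}$ in place of $\kappa$.

Take the largest ledger for $T$ with multipliers $M_B(y)$. Its load exceeds that in Lemma C.1 by at most $\dim T$. Refine it using these activations. By Lemma B.2(c), we obtain a ledger $(c_B,Z_B)_{B\le w}$ of degree $r^{j'}$ with
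$$\text{deficit }mN_\delta-P(\mathbf d^0),\qquad\text{load }O(N/\lambda^2).$$
Each $c_B$ lies in $C_{j'+1}$. From now on we regard the chains as ending in layer $j'$. Each index $B$ has one chain, for which the conclusion of Lemma 3.2 holds with exit $c_B$.

### 3.3 Widening the layers up to $j'$

Put $v_1=\lfloor v/2\rfloor$. Add $v_1-w$ chains in layers $j-1,\dots,j'$. Let $U'$ be the span of the $v_1$ activations now in layer $j-1$. Then add $k-v_1$ chains in layers $j,\dots,j'$, with starts in $U'$. Assign the chains so that each index $B$ ends up with $k/w$ of them. Call the resulting architecture $\mathbf d^1$.

By Lemma B.2(a), $U_{j-2}^r=S_{e/r}$ and $(U')^r=S_e$. The numbers $h(U_{j-2})$ and $h(U')$ of Appendix A are therefore $\Omega(N)$. So Lemma A.1 applies to any spaces of dimension $o(N)$.

**Lemma 3.4.** *Each of these chains lowers the deficit by the amount by which it raises $P$. The load remains $O(N/\lambda^2)$.*

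*Proof.* Suppose the new chain begins in layer $i$, has start $g$, and is assigned to $B$. Write $d_l$ for the current widths, and use the notation of Lemma 3.2. For $j-1\le l\le j'$, take $U_l$ to be the span of the activations of the existing chains.

For $j\le l\le j'$, let $H_{l,B'}$ be spanned by the forms $f^{r^{j'+1-l}-1}$, where $f$ is the layer-$l$ preactivation of an existing chain assigned to $B'$. Put $H_{j'+1,B'}=\mathbb C$. Then $c_{B'}H_{l,B'}\subseteq C_l$. For $l\le j'$, each chain contributes to $U_l$ and $H_{l,B'}$ a multiple of the $r$th power of its start. By Lemma A.1(a), $\dim U_l=d_l$, and $\sum_{B'}H_{l,B'}$ is a direct sum of dimension $d_l$.

With exit $c_B$, we can credit
$$g^{\rho_l}H_{l,B'}\ \ (i<l\le j'+1)\ \text{ to every }B',\qquad g^{\rho-\rho_l}U_{l-1}\ \ (i\le l\le j')\ \text{ to }B. \tag{3}$$
At $B$, the terms with exponent at least $\rho-r$ span $g^{\rho-r}(U_i+g^{r-1}U_{i-1})$.

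We claim that $U_i\cap g^{r-1}U_{i-1}=0$. For $i=j-1$ this is Lemma A.1(c). For $i=j$, it suffices to make the spanning vectors independent at one point. Take $g$ to be a sum of three activations of layer $j-1$. No nonzero form $\sum\beta_az_a^r$ is divisible by $z_1+z_2+z_3$. By Lemma A.1(b), the layer-$j$ activations of the first $v_1$ chains are therefore independent modulo $g^{r-1}U'$. The other starts can be chosen to preserve independence, since $r$th powers from $U'$ span $S_e$.

All other exponents in (3) are multiples of $r$. By Lemma A.1(a), the credits are independent of each other and of the old $Z_{B'}$, with two exceptions at $B$. First, $g^\rho$ is counted twice. Second, if $r=2$, then $g^{\rho/2}H_{j',B}\subseteq g^{\rho/2}U_{j'-1}$.

To recover the second loss, use the exit $c_B+\varepsilon c_{B^*}$ with $B^*\ne B$. Both this exit and $c_B$ multiply $g^{\rho/2}H_{j',B}$ into $T$, so $c_{B^*}$ does too. As $\varepsilon\to0$ we obtain (3), together with the independent extra credit $g^{\rho/2}H_{j',B}$ to $B^*$.

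The total gain is $\sum_{l=i}^{j'}(d_{l-1}+d_{l+1})-1$, which is the increase of $P$. Over all chains, one index gains $O(Lk^2/w)=o(N/\lambda^2)$. ∎

The layer-$j$ activations of the chains assigned to one index satisfy (2) with $\kappa=r^{j'-j}$. Indeed, by Lemma B.2(b), we can make $k/w$ of the first $v_1$ chains carry powers of general linear forms. We include those assigned to this index, and start its shorter chains at the activations of the others.

Refining gives a ledger $(c_a,Z_a)_{a\le k}$ of degree $e$ with
$$\text{deficit }P(\mathbf d)-P(\mathbf d^1),\qquad\text{load }O(N/\lambda^2). \tag{4}$$
Let $g_a\in U'$ be the layer-$j$ preactivation of chain $a$. Then $c_a\in C_{j+1}$ and $c_ag_a^{r-1}\in C_j$. Any three of the $g_a$ are linearly independent.

### 3.4 The widest layer

We must now bring each $Z_a$ to dimension exactly $N$. Indices $a$ are read modulo $k$, and $Z_a$ always denotes the space in (4). We first list the credits with their intended dimensions. Lemma 3.5 shows that these dimensions are attained.

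**Completing layer $j-1$.** Put $v_2=v-v_1$. For $1\le a\le v_2$, add a chain in layers $j-1,j$ with start $\gamma_a\in U_{j-2}$ and exit $c_a$. Put $p_a=\gamma_a^r$, $U''=\langle p_1,\dots,p_{v_2}\rangle$ and $U=U'+U''$.

- Every $a$ is credited with $g_a^{r-1}U''+\langle p_1^r,\dots,p_{v_2}^r\rangle$, of dimension $2v_2$.
- Each $a\le v_2$ is also credited with $p_a^{r-1}(U+\gamma_a^{r-1}U_{j-2})$. Apart from $p_a^r$, this has dimension $v+b-2$.

If $r=2$, the form $g_ap_a$ is counted twice. As in Lemma 3.4, the exit $c_a+\varepsilon c_{a+1}$ lets us credit it to $a+1$ as well.

Let $\nu_a$ be the resulting count at $a$. Then $\sum\nu_a=v_2(2k+v+b-2)$, which is the increase of $P$.

It remains to add $u'=u-k-v_2$ neurons to layer $j$, each raising $P$ by $k+v-1$. A neuron with start $\zeta\in U''$ and exit $c_a$ credits $\zeta^r$ to every index and $\zeta^{r-1}U$ to $a$. Beyond the $u'$ powers $\zeta^r$, index $a$ needs
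$$\tau_a=N-\dim Z_a-\nu_a-u'$$
dimensions. By (4), $\sum\tau_a=u'(v-1)$, and the $\tau_a$ differ by $O(N/\lambda^2)$. Hence $\tau_a\sim Nv/k\asymp N/\lambda$, uniformly in $a$.

We give index $a$ a *group* of $u_a\sim N/k$ neurons. Since $v-1$ need not divide $\tau_a$, each group will also produce *parcels*: subspaces that we may credit to either $a+1$ or $a+2$. Below, $a'$ denotes the recipient chosen for a parcel.

**Groups for $r=2$.** Put $\mu=N/k$. Add the neurons one at a time, with arbitrary starts $\zeta\in U''$ and exits $c_a+\varepsilon c_{a'}$, letting $\varepsilon\to0$ each time. Let $f$ be $g_a$, or $p_a$ if it exists, or an earlier start in the group. Then $c_af\zeta$ is already in $T$, so $c_{a'}f\zeta\in T$. These products $f\zeta$ are lost at $a$, and they span the parcel of the neuron.

**Groups for $r\ge3$.** Put $\mu=\lceil v^{3/5}\rceil=o(N/k)$. Choose $\zeta_0,\dots,\zeta_\mu\in U''$ for the group, and put $\Lambda_i=\langle\zeta_0,\zeta_i\rangle$. Add a neuron with start $\zeta_0$ and exit $c_a$. For $i=1,\dots,\mu$ in turn, add the $r-1$ neurons with starts $\zeta_i+l\zeta_0$, for $0\le l\le r-2$, and exits
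$$\omega_0=c_a+\varepsilon c_{a'},\qquad\omega_l=c_a+\varepsilon^2c_{a+2+l}\quad(l\ge1).$$
Let $\varepsilon\to0$ after each batch. In the limit, $\Lambda_i^{r-1}U$ is credited to $a$. There are two further credits.

First, let $f$ be one of the $r$ starts on $\Lambda_i$. Their $r$th powers and $f^{r-1}\Lambda_i$ together span $\Lambda_i^r$, by Hermite interpolation on the line. Thus $c_a$ and every $\omega_l$ multiply $\Lambda_i^r$ into $T$. So $\zeta_i^{r-1}\zeta_0$ can be credited to $a'$ and to each of $a+3,\dots,a+r$.

Second, taking finite differences gives an identity
$$\zeta_0^{r-2}\zeta_i=\beta\zeta_0^{r-1}+\sum_l\beta_l(\zeta_i+l\zeta_0)^{r-1},\qquad\beta_0\ne0 .$$
For $1\le i'<i$, the space $T$ therefore contains
$$c_a\zeta_0^{r-2}\zeta_i\zeta_{i'}+\varepsilon\beta_0c_{a'}\zeta_i^{r-1}\zeta_{i'}+O(\varepsilon^2).$$
The first term already lies in $c_a\Lambda_{i'}^{r-1}U\subseteq T$. In the limit, $a'$ thus receives the parcel $\zeta_i^{r-1}\langle\zeta_0,\dots,\zeta_{i-1}\rangle$, of dimension $i$.

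Count in $\operatorname{Sym}^rU$, with independent $\zeta_i$. The space $\Lambda_i^{r-1}U$ has dimension $(r-1)(v-1)$ modulo $\zeta_0^{r-1}U$. This includes the $r-1$ new $r$th powers and the $i-1$ monomials $\zeta_0^{r-2}\zeta_i\zeta_{i'}$ shared with earlier lines. The loss at $a$ is $i+(r-2)$, which equals the amount credited elsewhere. The credits to $a+3,\dots,a+r$ cancel in the count, since every index gives and receives $(r-2)\mu$ of them.

The remaining neurons of the group have arbitrary starts in $U''$ and exit $c_a$.

**Balancing.** In both cases, the parcels of group $a$ have consecutive dimensions beginning with $1$ or $2$, with total $E_a\sim\mu^2/2$. Every integer in $[2,E_a-2]$ is the total dimension of some of them.

Choose integers $\phi_a=\frac34\mu^2+O(v)$ with $\phi_a\equiv-(\tau_1+\dots+\tau_a)\pmod{v-1}$. This is consistent cyclically, because $v-1$ divides $\sum\tau_a$. Define
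$$u_a=\frac{\tau_a+\phi_a-\phi_{a-1}}{v-1},\qquad\eta_a=\phi_a-E_a\sim\frac{\mu^2}4 .$$
The $u_a$ are integers, $u_a\sim N/k=o(v)$, and $\sum u_a=u'$. Let group $a-1$ send parcels of total dimension $\eta_a$ to $a+1$, and the others to $a$. Beyond the $r$th powers, the count at $a$ is
$$u_a(v-1)-E_a+(E_{a-1}-\eta_a)+\eta_{a-1}=\tau_a .$$

**Lemma 3.5.** *Let $Y_a$ be the span of all credits to $a$ in this subsection. For general choices, $Z_a+Y_a=S_e$ for every $a$.*

*Proof.* The choices are the $\gamma_i$ and the coefficients expressing the forms $\zeta$ in terms of the $p_i$. The condition is open, so we may fix $a$ and choose specially. Let $\xi_1,\xi_2,\dots$ be sums of disjoint triples of the $p_i$ with $i\notin\{a-2,a-1,a\}$. There are $\Omega(v)$ of them.

If $r=2$, take distinct $\xi$'s as the starts of groups $a-2$, $a-1$ and $a$.

If $r\ge3$, take distinct $\xi$'s for $\zeta_0,\dots,\zeta_\mu$ and the arbitrary starts of group $a$. Divide the unused $\xi$'s into $\Omega(v^{2/5})$ tuples of length $\mu+1$. There are more than $k$ triples of tuples. Give each other group its own triple, and take the entrywise sum as its $(\zeta_0,\dots,\zeta_\mu)$. The spaces $\operatorname{Sym}^r\langle\zeta_0,\dots,\zeta_\mu\rangle$ of these groups are independent in $\operatorname{Sym}^rU$. Indeed, the component of multidegree $(r-2,1,1)$ in a triple is injective on its own group's space, by polarization, and zero on the others.

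In both cases, each neuron not yet specified contributes only its $r$th power to $Y_a$. Set these neurons aside. Treat the $p_i$ with $i\ne a$ as indeterminates over $S$. We check that there are no relations beyond the overlaps already counted.

The credits free of indeterminates occur only for $a\le v_2$. They are $g_a^{r-1}p_a$ and $p_a^{r-1}(U'+\gamma_a^{r-1}U_{j-2})$. By Lemma A.1(a) and (c), they have the intended dimension modulo $Z_a$.

The other credits have positive degree in the indeterminates and satisfy the same relations as in $\operatorname{Sym}^rU$. Except for the $p_i^r$, they lie in the ideal generated by the $\xi$'s, $U'$, and $p_a$ if it exists. Modulo that ideal the $p_i^r$ with $i\ne a$ are independent, because $z_1^r,z_2^r,(z_1+z_2)^r$ are.

Now take a basis of $U$ containing the $\xi$'s and the existing $g_i,p_i$ with $a-2\le i\le a$. For $r=2$, all remaining credits are spanned by monomials in this basis, with exactly the overlaps listed above. For $r\ge3$, the same holds for the credits from chains and neurons with exit $c_a$. The credits from other groups use different monomials and lie in the independent spaces just constructed. Within such a space, the $r$th powers and the forms $\zeta_i^{r-1}\zeta_0$ are a basis of $\sum_i\Lambda_i^r$, and the $\zeta_i^{r-1}\zeta_{i'}$ are further monomials.

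Together with $Z_a$, these credits span a space of dimension $o(N)$. By Lemma A.1(b), substituting general $p_i$ preserves this dimension. Finally, $(U'')^r=S_e$ by Lemma B.2(a). We can therefore choose the neurons set aside so that each raises the dimension by one. The total is $\dim Z_a+\nu_a+\tau_a+u'=N$. ∎

*Proof of Lemma 2.4.* By Lemma 3.5, some frame of $\mathbf d$ has a ledger of deficit zero. Hence $D(\mathbf d)=mN_\delta$. ∎

## 4. Further Examples of MFAs

**Example 4.1.** Let $r=2$. The sequence $(2,3,4,5,4,6,4)$ begins the MFA of [DR]. By Theorem 2.2, it begins an MFA for each output width and every sufficiently large depth.

**Example 4.2.** Suppose $\mathbf a$ satisfies the equivalent conditions of Theorem 2.2. Lemmas A.1(d) and A.3(a) give
$$D(\mathbf a,d_s,d_s)=D(\mathbf a,d_s)+d_s(d_s-1).$$
By Lemma 2.5, $(\mathbf a,d_s,d_s)$ is irredundant. So the last width of $\mathbf a$ can be repeated at will. For instance, an MFA for $r=2$ can begin with $(2,3,4,4,\dots,4)$, with any number of fours.

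## 5. Conclusion

For $r=1$ or $d_0=1$, all hidden widths of an MFA equal $\min\{d_0,d_L\}$. By Theorem 2.1, these are the only cases in which Conjecture 1.4 holds at every depth.

Three questions remain. We have not determined the least depth of a counterexample for given $r,n,m$. We do not know whether the error $O(\log L)$ in the number of valleys can be made constant. Finally, a fixed hidden layer of width at most $2n-2$ prevents filling at large depth [KTB, Theorem 19]. Theorem 2.2 therefore leaves undecided only initial segments containing the width $2n-1$.

## Appendix A: Powers of General Forms and Dimension

Let $U\subseteq S_t$, with $t\ge1$, have no common zero in $\mathbb P^{n-1}$. Let $h(U)$ be the dimension of the image of $U^r$ in $S/(\gamma)$, for general $\gamma\in U$. Write $h_i=h(U_i)$ for general weights. By semicontinuity, any weights and any nonzero $\gamma\in U_i$ give a lower bound for $h_i$. In Lemmas A.3 and A.4 we assume that all hidden widths are at least $n$, so the general $U_i$ has no common zero.

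**Lemma A.1.** *Let $h=h(U)$.*

(a) *If $Z_0,\dots,Z_{q-1}\subseteq S$ each have dimension less than $h$, and $p=\gamma^r$ for general $\gamma\in U$, then the sum $Z_0+pZ_1+\dots+p^{q-1}Z_{q-1}+p^qS$ is direct.*

(b) *If a subspace $\mathcal P\subseteq S[z_1,\dots,z_d]$ has dimension less than $h$, then substituting $z_a=\gamma_a^r$, for general $\gamma_a\in U$, is injective on $\mathcal P$.*

(c) *If $d\le h+1$ and $\gamma_1,\dots,\gamma_d\in U$ are general, then the $\gamma_a^r$ are independent, and their span meets each $\gamma_aS$ only in $\mathbb C\gamma_a^r$.*

(d) *We have $h\ge\dim U-1$. The inequality is strict if $U$ is very ample and $U\ne S_t$.*

*Proof.* Let $f_i$ be a basis of $U$, let $K=\mathbb C(\theta_1,\theta_2,\dots)$, and put $\Gamma=\sum\theta_if_i$. The $f_i$ have no common factor, so $K[x]/(\Gamma)$ is a domain. The image of $U^r\otimes K$ in it has dimension $h$. Hence the image of $U^\rho\otimes K$ has dimension at least $h$ for $\rho\ge r$.

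(a) By induction it suffices to treat $q=1$. If the claim fails, $Z_0\otimes K$ contains some $\Gamma^\rho Q$ with $\rho\ge r$ and $\Gamma\nmid Q$. The space $Z_0\otimes K$ is closed under differentiation in $\theta$. For $|\alpha|=\rho$,
$$\partial_\theta^\alpha(\Gamma^\rho Q)\equiv\rho!\,f^\alpha Q\pmod\Gamma .$$
Thus $\dim Z_0\ge h$, a contradiction.

(b) Expand in powers of $z_d$, apply induction to each space of coefficients, and use (a).

(c) The $r$th powers of elements of $U$ span $U^r$. So at most $h$ general ones are independent modulo $\gamma_a$.

(d) Divide the image of $U\otimes K$ by one of its nonzero elements. We get a space $V\ni1$ of dimension $\dim U-1$ in the function field of $\{\Gamma=0\}$, and $V^r\supseteq V$. If equality holds, $V$ is a field. If $U$ is also very ample, $V$ is the whole function field. This forces $n=2$ and $\dim V=t$, so $U=S_t$. ∎

**Lemma A.2.** *If $U$ is very ample and $d\ge2n$, then the $r$th powers of $d$ general elements $\gamma_a\in U$ span a very ample space.*

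*Proof.* This is the usual dimension count for general projections. There is no common zero. If injectivity fails, then $\gamma_a(x)^r=\gamma_a(x')^r$ for all $a$ and some independent $x,x'\in\mathbb C^n$. If the differential is not injective, then $\gamma_a(x)\,d\gamma_a(x)(x')=0$ for all $a$ and some independent $x,x'$. In either case, each $\gamma_a$ lies in a finite union of hyperplanes determined by $(x,x')$. Up to common scaling these pairs have $2n-1<d$ parameters. ∎

Call layer $i$ *exact* if $D(d_0,\dots,d_{i+1})=D(d_0,\dots,d_i)+d_i(d_{i+1}-1)$.

**Lemma A.3.** *Layer $i$ is exact in each of the following cases.*

(a) $d_i\le\min\{d_{i+1},h_{i-1}+1\}$.

(b) $i\ge2$, $\ \frac32d_{i-1}\le d_{i+1}\le d_i$, *and* $6d_i<\min\{h_{i-2},h_{i-1},d_{i-1}^2/2\}$.

*Proof.* Let $\gamma$ be the preactivations of layer $i$ at general weights, and let $\dot\gamma$ be a first-order variation. The $\gamma_l^r$ are independent by Lemma A.1(c). It suffices to find a matrix $W=W_{i+1}$ for which
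$$\dot W(\gamma_l^r)_l+rW(\gamma_l^{r-1}\dot\gamma_l)_l=0$$
forces $\dot\gamma_l\in\mathbb C\gamma_l$ for all $l$. The solutions $(\dot\gamma,\dot W)$ then form a space of dimension at most $d_i$.

If some row of $W$ is the $l$th unit vector, then $\gamma_l^{r-1}\dot\gamma_l\in U_i$, and Lemma A.1(c) gives $\dot\gamma_l\in\mathbb C\gamma_l$. This proves (a).

For (b), put $d=d_{i-1}$ and use unit rows for $l\le d$. Since $\gamma_1,\dots,\gamma_d$ are a basis of $U_{i-1}$, this space does not move to first order. So every $\dot\gamma_l$ lies in $U_{i-1}$.

The hypotheses give $d>18$, so at least $d/5$ pairs of rows remain. Divide the other neurons among these pairs, in sets $J$ of size at most $5d_i/d<d$. For each $J$ use the rows $(1)_{l\in J}$ and $(l)_{l\in J}$, extended by zero. Then
$$\sum_{l\in J}\gamma_l^{r-1}\dot\gamma_l\in U_i,\qquad\sum_{l\in J}l\,\gamma_l^{r-1}\dot\gamma_l\in U_i .$$
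These relations involve a space of dimension at most $6d_i$ of polynomials in the activations of layer $i-1$. By Lemma A.1(b), they hold in $\operatorname{Sym}^rU_{i-1}$, whose dimension exceeds $6d_i$. There, the general powers $\gamma_l^r$ with $l\notin J$ are independent modulo $\sum_{l\in J}\gamma_l^{r-1}U_{i-1}$. So both sums lie in $\langle\gamma_l^r:l\in J\rangle$.

Extend $(\gamma_l)_{l\in J}$ to a basis and compare coefficients to get $\dot\gamma_l\in\mathbb C\gamma_l$. For $r=2$, each monomial $\gamma_l\gamma_{l'}$ gives two independent equations in two unknowns. ∎

**Lemma A.4.** *Let $1\le i\le L-2$. Suppose that all hidden widths after layer $i$ are at least $d_i$, and that the network has fewer than $h_{i-1}$ weights. Then equality holds in Lemma 2.5.*

*Proof.* Put $\kappa=r^{L-1-i}$. The network $(d_i,\dots,d_L)$ can compute $(\sum z_a^\kappa,0,\dots,0)$. Fix a limit $\mathcal T$ of Jacobian images at general weights approaching such weights. Then $\dim\mathcal T=D(d_i,\dots,d_L)$.

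Take $\gamma,\dot\gamma$ as in the previous proof, and put $p_a=\gamma_a^r$. By semicontinuity, it suffices to show that the pairs $(\dot\gamma,\dot G)$ with $\dot G\in\mathcal T$ and
$$\dot G(p)+\Big(\kappa r\sum_ap_a^{\kappa-1}\gamma_a^{r-1}\dot\gamma_a,\,0,\dots,0\Big)=0$$
form a space of dimension at most $d_i$.

Fix $a$ and expand the first component in powers of $p_a$. The coefficients of $1,p_a,\dots,p_a^{\kappa-2}$ lie in spaces of dimension less than $h_{i-1}$ that do not depend on $\gamma_a$. The rest is $p_a^{\kappa-1}(\kappa r\gamma_a^{r-1}\dot\gamma_a+f)$ with $f\in U_i$. Lemma A.1(a) and (c) give $\dot\gamma_a\in\mathbb C\gamma_a$. By Lemma A.1(b), $\dot\gamma$ determines $\dot G$. ∎

**Theorem A.5** ([UBDC, Proposition 10, Theorem 11, Proposition 12])**.** *Let $r\ge2$ and $d_0,\dots,d_{L-1}\ge2$. If*
$$r(\min\{d_0,\dots,d_i\}-1)\ge2d_i-\min\{d_i,d_{i+1}\}\qquad(0<i<L),$$
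*then $D(\mathbf d)=\sum_{i=1}^Ld_{i-1}d_i-\sum_{i=1}^{L-1}d_i$.*

## Appendix B: The Early Layers and the Dimension of the Core

Let $A$ be a set of monomials of degree $r^\ell$ in $t$ letters. For $0\le\ell'\le\ell$, let $A[\ell']$ consist of the monomials of degree $r^{\ell'}$ whose exponent vector is at distance less than one, in every coordinate, from $r^{\ell'-\ell}\alpha$ for some exponent vector $\alpha$ of $A$. Then $|A[\ell']|\le2^t|A|$.

**Lemma B.1.** *Suppose the letters are elements of $U_i$, and $d_{i+\ell'}\ge2^r|A[\ell']|$ for $1\le\ell'\le\ell$. Then the later weights can be chosen so that $A\subseteq U_{i+\ell}$.*

*Proof.* We use sorting, as in [St, Chapter 14]. Write a monomial of $A[\ell']$ as a sorted word, and deal its letters cyclically into $r$ piles. Each pile lies in $A[\ell'-1]$. By polarization, a product of $r$ forms is a linear combination of at most $2^r$ $r$th powers of elements of their span. ∎

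**Lemma B.2.** *In Construction 2.3, take $s'$ large and then $L$ large.*

(a) *For general weights, $\dim U_{j-2}=b$ and $U_{j-2}^r=S_{e/r}$. The span $U'$ of the $r$th powers of at least $\lfloor v/2\rfloor$ general elements of $U_{j-2}$ satisfies $(U')^r=S_e$.*

(b) *Given any $k/w$ linear forms, there are weights for which $U_{j-2}$ contains their $r^{j-2}$th powers.*

(c) $D(\mathbf d^0)=P(\mathbf d^0)=O(N/\lambda^2)$.

*Proof.* *The layers up to $s'$.* Irredundancy gives $\dim U_s=d_s$. By Lemma A.2, $U_s,\dots,U_{s'}$ are very ample. Also $d_i<N_{r^i}$ for $s<i\le s'$. Inductively, Lemma A.1(c) and (d) give $d_i\le h_{i-1}+1$ and $\dim U_i=d_i$ in this range.

Fix $2n$ general activations $y_1,\dots,y_{2n}$ of layer $s'$, independently of $L$. They span a very ample space, and $y_1,\dots,y_n$ have no common zero.

*Sparse sets of monomials.* Fix $M$ with $r^{M-1}\ge24n^2$. For $1\le q\le6$, let $A_q(\ell)$ consist of the monomials $y^\alpha$ of degree $r^\ell$ with the following properties.

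- The exponents $\alpha_{n+1},\dots,\alpha_{2n}$ are at most $\ell$.
- Some *pivot* $a\le n$ has $\alpha_a\ge qr^\ell/(12n)$.
- Among the other $n-1$ exponents, the places below $\ell-M$ that hold a nonzero base-$r$ digit lie in at most $q$ residue classes modulo $6$.

Counting digits gives
$$|A_q(\ell)[\ell']|=O\big((\ell'+1)^n\,r^{(n-1)q\ell'/6}\big), \tag{5}$$
with a constant depending only on $n$ and $r$.

For large $\ell$, the set $A_6(\ell)$ spans $S_{r^{s'+\ell}}$. Indeed, by very ampleness and Serre vanishing, the $y_a$ generate all forms whose degree is a large multiple of $r^{s'}$. The ring they generate is a finite module over $\mathbb C[y_1,\dots,y_n]$, so bounded exponents of $y_{n+1},\dots,y_{2n}$ suffice.

*Factorization.* Let $q'<q\le2q'$, and let $\ell$ exceed a constant depending on $n,r$. We claim that each monomial of $A_q(\ell+1)$ is a product of $r$ monomials of $A_{q'}(\ell)$, of which the last $r-2$ come from a set of bounded size.

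Write the vector of the $n-1$ exponents in the third condition as $\alpha^0+\alpha^1+\alpha^2$. Here $\alpha^0$ holds the digits in places at least $\ell+1-M$, and $\alpha^1,\alpha^2$ each hold at most $q'$ residue classes of the other places. Give the factors the exponents
$$\alpha^0/r+\alpha^1,\quad\alpha^0/r+\alpha^2,\quad\alpha^0/r,\ \dots,\ \alpha^0/r .$$
Split the exponents of $y_{n+1},\dots,y_{2n}$ as evenly as possible between the first two factors. Complete each factor to degree $r^\ell$ with the pivot letter. Its exponent is at least
$$\alpha_a/r-nr^{\ell+1-M}-n\ell\ge(q-1)r^\ell/(12n).$$
This proves the claim.

*A lower bound for $h_i$.* Let $i=s'+\ell\le j-2$. If $d_{s'}$ is large, then (5) and Lemma B.1 show that $U_i$ can contain $A_2(\ell)$. For $i\le i_1$, it can contain $A_3(\ell)$.

When $U_i\supseteq A_2(\ell)$, we have $U_i^r\supseteq A_4(\ell+1)$. The latter set contains $\Omega(R_i^{2/3})$ monomials in $y_1,\dots,y_n$ whose first $n-1$ exponents are below $r^{\ell+1-M}$. They are independent modulo $y_1^{r^\ell}\in U_i$, since $S$ is free over $\mathbb C[y_1,\dots,y_n]$. Thus, once $\ell$ exceeds a constant,
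$$h_i=\Omega(R_i^{2/3}), \tag{6}$$
with constants depending only on $n$ and $r$.

*Exactness.* For $s'<i\le j-2$, either $d_i=d_{i-1}=d_{s'}$, or $d_{s'}<d_i\le\lceil R_i^{3/5}\rceil$. We get $d_i\le h_{i-1}+1$ from Lemma A.1(d) in the first case, and from (6) in the second, since $d_{s'}$ is large. Inductively, $\dim U_i=d_i$.

In the core, Lemma A.3(a) now applies at every layer $s<i\le j-2$ that is not a peak. Lemma A.3(b) applies at the peaks, including $j-2$. This follows from (6) and from $(R_{i+1}/R_{i-1})^{2/5}\ge2^{4/5}>3/2$. So all these layers are exact.

*Proof of (a).* Both $b$ and $\lfloor v/2\rfloor$ exceed any constant multiple of $L^n\sqrt N$. By (5) and the factorization, a layer of either width that follows a layer containing $A_2(\ell)$ can contain $A_3(\ell+1)$. The $r$th power of its span then contains the spanning set $A_6(\ell+2)$. The assertions are open conditions.

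*Proof of (b).* Let $U_{i_1-1}$ contain $A_3(i_1-1-s')$. Factor the monomials of $A_6(i_1-s')$ and collect terms according to their last $r-1$ factors. This writes any form of degree $r^{i_1}$ as a sum of $O(L^nR_{i_1}^{1/2})$ products of $r$ elements of $U_{i_1-1}$.

Since $k/w\asymp\lambda^6$ and $R_{i_1}^{1/10}\ge\lambda^8$, the space $U_{i_1}$ can contain any $k/w$ given forms. The later layers are wide enough to take their successive $r$th powers.

*Proof of (c).* The core has $O(\lambda^2N^{9/10}+bw+Lw^2)=O(N/\lambda^2)$ weights, while $h_{j-2}=\Omega(N)$ by (a). So Lemma A.4 applies at layer $j-1$. It remains to compute $D(\mathbf t)$ for the segment $\mathbf t=(w,\dots,w,d_{j''+1},\dots,d_L)$ of the core that begins there.

If $\chi=0$, Theorem A.5 applies to $\mathbf t$. If $\chi=1$, it applies to $\mathbf t$ without its last entry. The outputs $f_1,\dots,f_w$ of that shorter network are generally a regular sequence, since they specialize to powers of the $w$ variables. The kernel of $\dot f\mapsto\sum f_a\dot f_a$ therefore consists of Koszul relations and has dimension $\binom w2$. Passing to $\sum f_a^2$ loses at most $\binom w2$ dimensions.

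Together with exactness, this gives $D(\mathbf d^0)\ge P(\mathbf d^0)$. The reverse inequality follows as in Lemma 2.6. ∎

## Appendix C: A Ledger of Small Load

**Lemma C.1.** *There is a constant $t_0=t_0(n)$ with the following property. For $\kappa\ge n$, there are $\kappa^{n-1}$ monomials $M_B$ of degree $\kappa-1$ in $z_1,\dots,z_{t_0}$, with $M_1=z_1^{\kappa-1}$, such that the forms $M_B(y)$ are the multipliers of a ledger of degree $t$ for $0\subseteq S_{\kappa t}$, with deficit $N_{\kappa t}$ and load $O(t^{n-2})$.*

*This holds for all $y$ in a Zariski open subset of $S_t^{t_0}$ that contains a tuple of powers of linear forms. The implied constant depends only on $n$.*

*Proof.* For $1\le i<n$, let $V_i$ be the normalized volume of the hypersimplex $\Delta_i=\{\xi\in[0,1]^n:\sum\xi_a=i\}$. Put $t_0=n+\max V_i$ and write $y=(X_1,\dots,X_n,Y_1,Y_2,\dots)$. List the monomials
$$X^\beta Y_l^{i-1}\qquad(1\le i<n,\quad|\beta|=\kappa-i,\quad1\le l\le V_i),$$
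ordered by $i$, then by $\beta$, then by $l$, beginning with $X_1^{\kappa-1}$. There are $\kappa^{n-1}$ of them, because the translates $\beta+\Delta_i$ tile $\kappa\Delta_1$.

Put $Q=S/(X_1,\dots,X_n)$. We impose the open conditions that the $X_a$ are a regular sequence and that
$$Q_{it}=\sum_{l\le V_i}Y_l^{i-1}Q_t\qquad(1\le i<n). \tag{7}$$
Filter $S_{\kappa t}$ by powers of the ideal $(X_1,\dots,X_n)$. The graded pieces are $\bigoplus_{|\beta|=\kappa-i}X^\beta Q_{it}$ for $0\le i<n$. The multipliers with $i=1$ also cover the piece with $i=0$. So (7) gives $\sum M_B(y)S_t=S_{\kappa t}$.

The $V_i$ multipliers with given $(i,\beta)$ enlarge the preceding sum by at least $\dim Q_{it}$. This is the number of integer vectors in $[0,t-1]^n$ with sum $it$, which is $V_iN_t+O(t^{n-2})$. Hence the largest ledger with these multipliers has load $O(t^{n-2})$.

It remains to verify (7) when $X_a=x_a^t$ and the $Y_l$ are $t$th powers of general linear forms. We use apolarity, as in [FOS]. A linear functional on $Q_{it}$ is a form $f$ of degree $it$ in the dual variables, with all exponents below $t$. It annihilates the right side of (7) exactly when $f$ vanishes to order greater than $t$ at the $V_i$ corresponding points. By semicontinuity, it suffices to find one set of $V_i$ points at which this forces $f=0$.

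Let $\mathcal R$ be the ring generated by the squarefree monomials of degree $i$, with these generators placed in degree one. Sorting into $t$ piles shows that $f\in\mathcal R_t$. The toric variety $\operatorname{Proj}\mathcal R$ has dimension $n-1$ and degree $V_i$, and it has the same dense torus as the projective space of the dual variables. A general linear projection maps it finitely onto $\mathbb P^{n-1}$, with degree $V_i$.

A general fiber consists of $V_i$ points of the torus at which the projection is étale. Suppose $f$ vanishes to order greater than $t$ at each of them. Then the norm of $f$ is a form of degree $tV_i$ that vanishes to order greater than $tV_i$ at one point. The norm is therefore zero, and so is $f$. ∎
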